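# Gaussian convexification and minimization of globally Γ-convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $\Gamma\subset\mathbb R^n$ be a balanced convex body. We call $g$ globally $\Gamma$-convex if it satisfies Jensen's inequality at those points of a segment which differ from both endpoints by vectors outside $\frac12\Gamma$. Boundedly perturbed strictly convex quadratic functions have this property for a suitable ellipsoid $\Gamma$. We prove that the convolution of $e^{-g}$ with the Gaussian density of covariance $\Sigma$ is log-concave, for every such $g$ which is Borel and bounded below on bounded sets, if and only if $\frac12\Gamma\subset\{x\mid x^T\Sigma^{-1}x\le1\}$. Under the same conditions the Brascamp–Lieb covariance bound holds, and the Gaussian average of a real-valued $g$ is convex. Neither continuity nor strong convexity is needed. When $\frac12\Gamma$ is a ball of radius $r$, we deduce that a simple random search reaches any lower level set containing a ball of radius $(\sqrt n+2)r$ after at most $18nR^2/r^2+6$ comparisons on average, where $R$ is the initial distance to the centre of that ball. For $[0,1]$-valued functions and polynomially bounded problem parameters, competing with balls of radius $\rho\in[r,r\sqrt n]$ takes $\exp(\Theta(nr^2/\rho^2))$ evaluations in the worst case, up to polynomial factors.

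**Keywords:** Bounded perturbation; Generalized convexity; Log-concavity; Heat flow; Brascamp–Lieb inequality; Global optimization; Query complexity

**AMS Subject Classification:** 52A01, 26B25, 35K05, 60E15, 90C26, 90C56, 90C60

## 1. Introduction

Consider a convex set $D\subset\mathbb R^n$, a function $f(x)=x^TAx+b^Tx$ with symmetric positive definite $A$, and the program

$$(\tilde P)\qquad \text{minimize }\ \tilde f(x):=f(x)+p(x)\quad\text{subject to } x\in D,$$

where all that is known about the perturbation is that $|p|\le s$ on $D$ for some $s>0$. Phu and Pho [18] proved that $\tilde f$ retains a rough form of convexity, measured by the ellipsoid

$$M(2s)=\{x\in\mathbb R^n\mid x^TAx\le 8s\}.$$

Namely, for $\Gamma=M(2s)$ it is *outer $\Gamma$-convex* in the sense of [17]: each segment $[x_0,x_1]\subset D$ with $x_0-x_1\notin\Gamma$ contains a closed set, including both ends, on which Jensen's inequality holds and whose $\frac12\Gamma$-neighbourhood covers the segment. They concluded that a point $x^*$ which is optimal in $(x^*+\Gamma)\cap D$ is optimal in $D$.

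Conclusions of this kind have motivated the study of rough convexity since the work of Hu, Klee and Larman [9]; see also [16]. They leave two questions open. Is there a natural operation which turns rough convexity into exact convexity? And does rough convexity help to *find* a good point? The second question does not reduce to local optimization, because minimizing over $x^*+\Gamma$ is again a global problem.

We answer both questions for the following class. Let $\Gamma$ be a balanced convex body, i.e., a compact convex set with nonempty interior and $\Gamma=-\Gamma$. We call $g:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ *globally $\Gamma$-convex* if

$$g(x_\lambda)\le(1-\lambda)g(x_0)+\lambda g(x_1)\tag{1.1}$$

holds whenever $x_\lambda:=(1-\lambda)x_0+\lambda x_1$, $0<\lambda<1$, satisfies

$$x_\lambda-x_0\notin\tfrac12\Gamma\quad\text{and}\quad x_\lambda-x_1\notin\tfrac12\Gamma.\tag{1.2}$$

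This is essentially the global convexity of [9]. It is stronger than outer $\Gamma$-convexity, and the proof of Theorem 2.2 in [18] in fact establishes it for $\tilde f$. If $\frac12\Gamma$ is the Euclidean ball of radius $r$, we say that $g$ is *convex beyond $r$*.

The operation we use is Gaussian convolution. It preserves log-concavity by Prékopa's theorem [20], and the question of when it *creates* log-concavity is posed explicitly by Brigati and Pedrotti [6]. This happens for compactly supported measures [2], [10], and for Lipschitz perturbations of strongly convex potentials [6]. Weak forms of convexity are propagated along heat flows in [7], and through Laplace transforms, by means of the Prékopa–Leindler inequality, in [8]. Convexification of certain perturbed strongly convex functions by averaging is studied in [12]. The creation results in [2], [6], [10], [12] rest on bounded support or on strong convexity. Ours needs neither. As for algorithms, the guarantees in [3] and [11] concern functions within a small uniform distance of a convex function, which we do not assume.

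Section 2 collects elementary properties and examples.

Section 3 contains the main result, Theorem 3.3. For Borel functions which are bounded below on bounded sets, the Gaussian density of covariance $\Sigma$ makes $e^{-g}$ log-concave for every globally $\Gamma$-convex $g$ exactly when $\frac12\Gamma$ lies in

$$E(\Sigma):=\{x\in\mathbb R^n\mid x^T\Sigma^{-1}x\le1\}.$$

In particular, convexity beyond $r$ becomes exact log-concavity once the variance reaches $r^2$, in every dimension. For $(\tilde P)$ the critical covariance is $2sA^{-1}$ (Corollary 3.5).

In Section 4 we apply this theorem to lower level sets. Theorem 4.2 shows that a method which only compares pairs of random points reaches every lower level set containing a ball of radius $(\sqrt n+2)r$. The expected number of steps is linear in $n$ and quadratic in the ratio of the initial distance to $r$.

Section 5 shows that, for the whole class, this radius is optimal up to a factor of order $\sqrt{\log n}$. Theorem 5.1 bounds the number of evaluations needed for smaller radii from both sides. Examples at the ends of Sections 3 and 5 show that outer $\Gamma$-convexity suffices neither for convexification nor for efficient minimization.

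We write $\|\cdot\|$ for the Euclidean norm, $\bar B(x,r)$ for closed balls, and $\preceq$ for the semidefinite order. The centred Gaussian density with positive definite covariance $\Sigma$ is $\varphi_\Sigma$, the standard Gaussian density on $\mathbb R$ is $\varphi$, and $Z$ is a standard Gaussian vector in $\mathbb R^n$. We use the standard bound [4]

$$\mathbb P(\|Z\|>\sqrt n+t)\le e^{-t^2/2},\qquad t\ge0.\tag{1.3}$$

Unless stated otherwise, a function given on a subset of $\mathbb R^n$ is extended by $+\infty$.

## 2. Global Γ-convexity

A set is called globally $\Gamma$-convex if its indicator function, equal to $0$ on the set and $+\infty$ elsewhere, is globally $\Gamma$-convex. A function is called *admissible* if it is Borel, bounded below on bounded sets, and finite on a set of positive measure.

**Proposition 2.1**

*(a) Convex functions are globally $\Gamma$-convex. The property is preserved by translations, positive multiples, finite sums and finite maxima, and by enlarging $\Gamma$. Lower level sets of globally $\Gamma$-convex functions, and intersections of such sets, are globally $\Gamma$-convex.*

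*(b) If $g$ is admissible and globally $\Gamma$-convex, then $g(x)\ge-C(1+\|x\|)$ for some constant $C$.*

*Proof* Part (a) is immediate from (1.1)–(1.2). For (b), let $\frac12\Gamma\subset\bar B(0,R)$ and fix $x_0$ with $g(x_0)<+\infty$. If $\|x_1-x_0\|\ge4R$, then (1.2) holds for $\lambda=2R/\|x_1-x_0\|$, and (1.1) gives

$$g(x_1)\ge g(x_0)-\frac{\|x_1-x_0\|}{2R}\Big(g(x_0)-\inf_{\bar B(x_0,2R)}g\Big).$$

On $\bar B(x_0,4R)$ the function is bounded below by assumption. □

For fixed $x_0,x_1,\lambda$, denote the Jensen gap by

$$J_g:=(1-\lambda)g(x_0)+\lambda g(x_1)-g(x_\lambda).$$

**Proposition 2.2**

*(a) The objective function of $(\tilde P)$, restricted to $D$, is globally $M(2s)$-convex.*

*(b) If $V-\frac\alpha2\|\cdot\|^2$ is convex and $H$ is $L$-Lipschitz, with $\alpha,L>0$, then $V+H$ is convex beyond $2L/\alpha$.*

*(c) If $g\in C^1(\mathbb R^n)$ and $(\nabla g(x)-\nabla g(y))^T(x-y)\ge0$ whenever $x-y\notin\frac12\Gamma$, then $g$ is globally $\Gamma$-convex.*

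*(d) Every real function on a set $S$ with $S-S\subset\Gamma$ is globally $\Gamma$-convex.*

*Proof* Assume (1.2), with finite values at $x_0$ and $x_1$, and put $z=x_1-x_0$.

(a) Both $\lambda^2z^TAz$ and $(1-\lambda)^2z^TAz$ exceed $2s$. So does their geometric mean, which is $J_f$. On the other hand, $J_p\ge-2s$.

(b) We have $J_V\ge\frac\alpha2\lambda(1-\lambda)\|z\|^2$, $J_H\ge-2L\lambda(1-\lambda)\|z\|$ and $\|z\|>4L/\alpha$.

(c) Write

$$J_g=\lambda(1-\lambda)\int_0^1\big(\nabla g(x_\lambda+t(1-\lambda)z)-\nabla g(x_0+t\lambda z)\big)^Tz\,dt.$$

The two arguments differ by $\mu z$ with $\mu\ge\min\{\lambda,1-\lambda\}$. Hence $\mu z\notin\frac12\Gamma$, and the integrand is nonnegative.

(d) Since $z\in\Gamma$, one of $\lambda z$ and $(1-\lambda)z$ lies in $\frac12\Gamma$. Thus (1.2) cannot occur. □

Strong convexity is not implicit in the definition. For example, let $g(x)=\|x\|+p(x)$, where $0\le p\le1$ is arbitrary on $\bar B(0,1)$ and vanishes elsewhere. This function is convex beyond $3$. Indeed, (1.1) is clear if $\|x_\lambda\|>1$, and otherwise $g(x_\lambda)\le2<\min\{\|x_0\|,\|x_1\|\}$.

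## 3. Convexification

The main theorem will be reduced to a variance inequality on the line. We begin with the half-line.

**Lemma 3.1** *Let $F:(0,\infty)\to[0,\infty)$ be a Borel function with $F(t)\le Ce^{Ct}$ for some $C$, and suppose that*

$$F(z)\ge F(y)\quad\text{whenever } 0<z<y-1.\tag{3.1}$$

*Then $\int_0^\infty(t^2-1)F(t)\varphi(t)\,dt\le0$.*

*Proof* Put $k(t)=t\varphi(t)$, so that $k'(t)=(1-t^2)\varphi(t)$. The function $k$ increases from $0$ to $k(1)$ on $[0,1]$ and decreases to $0$ on $[1,\infty)$. Hence the equation

$$k(z(y))=k(1)-k(y)$$

defines an increasing diffeomorphism $z:(1,\infty)\to(0,1)$.

We claim that $z(y)<y-1$. This is obvious for $y\ge2$. If $y=1+t$ with $0<t<1$, then $\log(1-t)\le-t-t^2/2$ gives

$$k(1+t)=(1+t)e^{-t-t^2/2}k(1)\ge(1-t)k(1).$$

Therefore $k(z(y))\le tk(1)<k(t)$, which proves the claim.

Since $k'(z(y))z'(y)=-k'(y)$, a change of variables and (3.1) yield

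$$\int_0^1(1-t^2)F(t)\varphi(t)\,dt=\int_1^\infty(y^2-1)F(z(y))\varphi(y)\,dy\ge\int_1^\infty(y^2-1)F(y)\varphi(y)\,dy.$$

This is the assertion. □

The next step is to find a centre from which (3.1) holds in both directions. It need not be the mean. We obtain it from the connectedness of $\mathbb R$.

**Lemma 3.2** *Let $H:\mathbb R\to[0,\infty)$ be a Borel function, not almost everywhere zero, with $H(t)\le Ce^{C|t|}$ for some $C$. If $-\log H$ is convex beyond $1$, then the probability density proportional to $H\varphi$ has variance at most $1$.*

*Proof* For $a\in\mathbb R$ put $H_a(t)=e^{-at}H(t)$. Each function $-\log H_a$ is convex beyond $1$, so

$$H_a(t)\ge\min\{H_a(x),H_a(y)\}\quad\text{if } x+1<t<y-1.\tag{3.2}$$

Define

$$\begin{aligned}
I_+&=\{a\mid H_a(y)>H_a(z)\ \text{ for some } z,y \text{ with } a<z<y-1\},\\
I_-&=\{a\mid H_a(x)>H_a(z')\ \text{ for some } x,z' \text{ with } x+1<z'<a\}.
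\end{aligned}$$

Both sets are open, because for fixed witnesses the defining inequalities are strict and continuous in $a$.

Both sets are nonempty. Fix $t_0$ with $H(t_0)>0$. The points $z=t_0-2$, $y=t_0$ show that $I_+$ contains all sufficiently negative $a$. The points $x=t_0$, $z'=t_0+2$ show that $I_-$ contains all sufficiently large $a$.

The sets are disjoint. A common element $a$ would give $x+1<z'<z<y-1$ and

$$\min\{H_a(z'),H_a(z)\}<\min\{H_a(x),H_a(y)\},$$

contrary to (3.2).

Since $\mathbb R$ is connected, there exists $m\notin I_+\cup I_-$. Both functions $F_\pm(t)=H_m(m\pm t)$ then satisfy (3.1). Moreover,

$$H(m+t)\varphi(m+t)=e^{m^2/2}H_m(m+t)\varphi(t).$$

Applying Lemma 3.1 to $F_+$ and $F_-$ and adding, we obtain

$$\int_{\mathbb R}\big((t-m)^2-1\big)H(t)\varphi(t)\,dt\le0.$$

Thus the second moment about $m$ is at most $1$, and so is the variance. □

We pass to higher dimensions by the Prékopa–Leindler inequality [5], [20]. It states the following. Let $\lambda\in(0,1)$ be fixed, and let $h_0,h_1,h$ be nonnegative integrable functions on a Euclidean space with

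$$h((1-\lambda)w_0+\lambda w_1)\ge h_0(w_0)^{1-\lambda}h_1(w_1)^\lambda\quad\text{for all } w_0,w_1.$$

Then $\int h\ge(\int h_0)^{1-\lambda}(\int h_1)^\lambda$. It matters here that only one value of $\lambda$ is involved.

**Theorem 3.3** *Let $\Gamma\subset\mathbb R^n$ be a balanced convex body and let $\Sigma$ be positive definite. The following statements are equivalent.*

*(a) $\frac12\Gamma\subset E(\Sigma)$.*

*(b) For every admissible globally $\Gamma$-convex $g$, the probability density proportional to $e^{-g}\varphi_\Sigma$ has covariance matrix $\preceq\Sigma$.*

*(c) For every admissible globally $\Gamma$-convex $g$, the function $e^{-g}*\varphi_\Sigma$ is log-concave on $\mathbb R^n$.*

*Proof* By Proposition 2.1(b), all integrals below converge, and $e^{-g}*\varphi_\Sigma$ is positive and smooth. Let $C_x$ be the covariance matrix of the density proportional to $z\mapsto e^{-g(x+z)}\varphi_\Sigma(z)$. Differentiating the Gaussian kernel gives the standard identity

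$$\nabla^2\log(e^{-g}*\varphi_\Sigma)(x)=\Sigma^{-1}(C_x-\Sigma)\Sigma^{-1}.\tag{3.3}$$

(a) ⇒ (b). After the substitution $x=\Sigma^{1/2}x'$, we may assume that $\Sigma=I$ and that $g$ is convex beyond $1$. Fix a unit vector $u$ and put

$$H(t)=\int_{u^\perp}e^{-g(tu+w)-\|w\|^2/2}\,dw,$$

with no integration if $n=1$. Then $H$ is Borel, not almost everywhere zero, and bounded by $Ce^{C|t|}$ for some $C$.

Suppose that $t_\lambda=(1-\lambda)t_0+\lambda t_1$ is at distance greater than $1$ from both $t_0$ and $t_1$. For *arbitrary* $w_0,w_1\in u^\perp$, the points $x_i=t_iu+w_i$ satisfy

$$\|x_\lambda-x_i\|\ge|t_\lambda-t_i|>1,\qquad i=0,1.$$

Hence (1.1) holds for them. Since $\|w\|^2$ is convex, the Prékopa–Leindler inequality on $u^\perp$ gives

$$H(t_\lambda)\ge H(t_0)^{1-\lambda}H(t_1)^\lambda.$$

So $-\log H$ is convex beyond $1$. Under the measure in (b), the variable $u^Tx$ has density proportional to $H\varphi$. By Lemma 3.2 its variance is at most $1$. As $u$ was arbitrary, (b) follows.

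(b) ⇒ (c). Apply (b) to the translates $g(x+\cdot)$ and use (3.3).

(c) ⇒ (a). Suppose that (a) fails. Then some interior point $z$ of $\frac12\Gamma$ satisfies $z^T\Sigma^{-1}z>1$. For $w=\Sigma^{-1}z$ this means $(w^Tz)^2>w^T\Sigma w$. For small $\varepsilon>0$, the set $S=\bar B(z,\varepsilon)\cup\bar B(-z,\varepsilon)$ therefore satisfies

$$S\subset\operatorname{int}\tfrac12\Gamma,\qquad \min_{x\in S}(w^Tx)^2>w^T\Sigma w.\tag{3.4}$$

Its indicator function is admissible, and it is globally $\Gamma$-convex by Proposition 2.2(d). The density defining $C_0$ is even, so (3.4) gives $w^TC_0w>w^T\Sigma w$. By (3.3), statement (c) fails. □

For convex $g$, statement (b) is the covariance bound of Brascamp and Lieb [5], and (c) is a case of Prékopa's theorem. For a bounded density supported in a ball, (c) gives the threshold known from [2], [10]. By Proposition 2.2(b), the theorem also covers the strongly convex case of [6], although it does not improve the explicit estimate given there.

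**Corollary 3.4** *Suppose that $\frac12\Gamma\subset E(\Sigma)$.*

*(a) If $g$ is real-valued, admissible and globally $\Gamma$-convex, then $g*\varphi_\Sigma:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is convex.*

*(b) If $S$ is a globally $\Gamma$-convex Borel set, then $x\mapsto\mathbb P(x+\Sigma^{1/2}Z\in S)$ is log-concave. In particular, for globally $\Gamma$-convex Borel functions $g_1,\dots,g_m$ and any $\alpha\in[0,1]$, the set*

$$\{x\mid \mathbb P(g_i(x+\Sigma^{1/2}Z)\le0\text{ for all } i)\ge\alpha\}$$

*is convex.*

*Proof* (a) Put $U_\beta=e^{-\beta g}*\varphi_\Sigma$ for $0<\beta\le1$. By Theorem 3.3, $-\beta^{-1}\log U_\beta$ is convex. Let $\beta\downarrow0$. Then $U_\beta\to1$ pointwise by dominated convergence. Also $(1-e^{-\beta g})/\beta$ increases to $g$, starting from the Gaussian integrable function $1-e^{-g}$. Hence $(1-U_\beta)/\beta\to g*\varphi_\Sigma$. It follows that $g*\varphi_\Sigma$ is the pointwise limit of the convex functions $-\beta^{-1}\log U_\beta$.

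(b) If $S$ has measure zero, the function vanishes identically. Otherwise apply Theorem 3.3 to the indicator function of $S$. The last assertion follows from Proposition 2.1(a). □

Part (b) extends, for sufficiently wide additive Gaussian noise, Prékopa's convexity theorem for probabilistic constraints [19] to nonconvex constraint functions.

We now return to $(\tilde P)$.

**Corollary 3.5** *Let $D$ be closed and convex with nonempty interior, and let $\Sigma\succeq2sA^{-1}$. Then, for every Borel function $p$ with $|p|\le s$ on $D$ and every $\beta>0$, the function*

$$x\mapsto\int_De^{-\beta\tilde f(y)}\varphi_\Sigma(x-y)\,dy$$

*is log-concave. If $D=\mathbb R^n$, no other $\Sigma$ has this property.*

*Proof* Since $\frac12M(2s)=E(2sA^{-1})$, the condition on $\Sigma$ is equivalent to $\frac12M(2s)\subset E(\Sigma)$. The first assertion thus follows from Proposition 2.2(a) and Theorem 3.3.

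Now let $D=\mathbb R^n$ and suppose that the condition fails. After a translation we may assume $b=0$. Take $S$ as in (3.4) for $\Gamma=M(2s)$, and let $p=-s$ on $S$ and $p=s$ elsewhere. Then $\max_S\tilde f<s$, while $\tilde f\ge s$ outside $S$. As $\beta\to\infty$, the even probability density proportional to $e^{-\beta\tilde f}\varphi_\Sigma$ gives $S$ a mass tending to $1$. Hence $w^TC_0w>w^T\Sigma w$ for large $\beta$, and (3.3) rules out log-concavity. □

So the critical ellipsoid is $\frac12M(2s)$, the same set which bounds the displacement of optimal solutions in Theorem 4.1 of [18].

Outer $\Gamma$-convexity cannot replace global $\Gamma$-convexity in these results. The function $g(t)=\cos2\pi t$ is outer $\Gamma$-convex for $\Gamma=[-1,1]$, since Jensen's inequality holds at each of its minimizers. But every Gaussian convolution of $g$ or of $e^{-g}$ is periodic and nonconstant, and so is neither convex nor log-concave.

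## 4. Global minimization

From now on $\frac12\Gamma=\bar B(0,r)$. An ellipsoid such as $M(2s)$ is reduced to this case by a linear change of variables.

Let $D$ be a nonempty closed convex set, given as the zero set of a convex function $c:\mathbb R^n\to[0,\infty)$. One may take the distance to $D$, or the largest violation of finitely many convex constraints. Let $g:D\to\mathbb R$ be Borel and convex beyond $r$.

Write $x\trianglelefteq w$ if

$$(c(x),g(x),x^{(1)})\le(c(w),g(w),w^{(1)})$$

in the lexicographic order, where $x^{(1)}$ is the first coordinate of $x$. Thus feasibility is compared first and the objective second. The first coordinate only breaks ties. Put

$$L_w=\{x\mid x\trianglelefteq w\},\qquad U_w(x)=\mathbb P(x+rZ\in L_w).$$

**Lemma 4.1** *Each function $U_w$ is log-concave. For fixed $x$ and $X'=x+rZ'$, with $Z'$ standard Gaussian, the random variable $U_{X'}(x)$ is uniformly distributed on $[0,1]$.*

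*Proof* Let $w\in D$, so that $L_w\subset D$, and let $x_0,x_1\in L_w$ satisfy (1.2). Then $x_\lambda\in D$ and $g(x_\lambda)\le g(w)$. Equality is possible only if $g(x_0)=g(x_1)=g(w)$, and in that case $x_\lambda^{(1)}\le w^{(1)}$. Hence $x_\lambda\in L_w$. For $w\notin D$, the same argument applies with $c$ in place of $g$. So $L_w$ is globally $\Gamma$-convex, and Corollary 3.4(b) gives the first assertion.

The $j$th moment of $U_{X'}(x)$ is the probability that $X'$ is the worst among itself and $j$ independent copies. Ties have probability zero, so this moment equals $1/(j+1)$. These moments determine the uniform distribution on $[0,1]$. □

Consider the following method, started at any $m_0\in\mathbb R^n$. In round $k=0,1,\dots$, draw two independent Gaussian points with mean $m_k$ and covariance $r^2I$. Let $W_k$ be the better one with respect to $\trianglelefteq$, and set

$$m_{k+1}=m_k+\frac1{6n}(W_k-m_k).\tag{4.1}$$

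The method itself is a standard rank-based evolution strategy [15], related to the Gaussian random search analysed in [14]. What is new is the following guarantee.

**Theorem 4.2** *Let $D$ and $g$ be as above. Suppose that the level set $S=\{x\in D\mid g(x)\le v\}$ contains the ball $\bar B(y,(\sqrt n+2)r)$. Let $T$ be the number of rounds up to and including the first one with $W_k\in S$. Then*

$$\mathbb E\,T\le18\,n\,\frac{\|m_0-y\|^2}{r^2}+6.$$

*Proof* By scaling, assume $r=1$. Consider one round with centre $x$, trial points $X=x+Z$ and $X'=x+Z'$, and better point $W$. Put $q(x)=\mathbb P(W\in S)$. Every point of $S$ is better than every point outside $S$. Hence $\mathbb P(X'\in S)\le q(x)$, and $S\subset L_w$ for $w\notin S$.

Define $\xi=0$ if both trial points lie in $S$, and $\xi=W-x$ otherwise. Since $\nabla U_w(x)=\mathbb E[Z\,\mathbf 1_{\{X\in L_w\}}]$, the symmetry between the trial points gives

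$$\mathbb E\,\xi=2\,\mathbb E\big[Z\,\mathbf 1_{\{X\trianglelefteq X',\,X'\notin S\}}\big]=2\,\mathbb E\big[\nabla U_{X'}(x)\,\mathbf 1_{\{X'\notin S\}}\big].\tag{4.2}$$

For $w\notin S$, (1.3) yields $U_w(y)\ge\theta:=1-e^{-2}$. The function $U_w$ is then positive, smooth and log-concave, so

$$\nabla U_w(x)^T(y-x)\ge U_w(x)\log\frac{U_w(y)}{U_w(x)}\ge U_w(x)\log\frac{\theta}{U_w(x)}.$$

Insert this in (4.2). Using Lemma 4.1, and the bound $u\log(\theta/u)\le1/e$ on the event $\{X'\in S\}$, we get

$$\mathbb E\,\xi^T(y-x)\ge2\int_0^1u\log\frac\theta u\,du-\frac2e\,q(x)=\frac12+\log\theta-\frac2e\,q(x)\ge\frac13-q(x).$$

Moreover, $\mathbb E\|\xi\|^2\le\mathbb E\|Z\|^2+\mathbb E\|Z'\|^2=2n$. Consequently,

$$\mathbb E\Big\|x+\frac{\xi}{6n}-y\Big\|^2\le\|x-y\|^2-\frac{1-6q(x)}{18n}.\tag{4.3}$$

Put $V_k=\mathbb E[\|m_k-y\|^2\,\mathbf 1_{\{T>k\}}]$. The event $\{T>k\}$ is determined before round $k$. On $\{T>k+1\}$, the step (4.1) in round $k$ equals $\xi/(6n)$. Conditioning on the past and applying (4.3), we obtain

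$$V_{k+1}\le V_k-\frac{\mathbb P(T>k)-6\,\mathbb P(T=k+1)}{18n}.$$

Summation over $k$ gives $\mathbb E\,T\le18nV_0+6$. □

The method needs neither $v$ nor $y$. A round costs one comparison and $O(n)$ further operations, and one more comparison keeps track of the best point found. No bound on the values of $g$ enters the estimate. Note that the estimate is polynomial in $\|m_0-y\|/r$, not in its logarithm.

## 5. Complexity

Theorem 4.2 competes with balls of radius about $r\sqrt n$, although $g$ is convex beyond $r$. We now determine what it costs to compete with smaller balls.

Fix $\rho>0$ and $K\ge1$. Let $D\subset\mathbb R^n$ be a known compact convex set of diameter at most $Kr$ for which

$$D_\rho:=\{y\mid\bar B(y,\rho)\subset D\}$$

is nonempty. The set $D_\rho$ is compact and convex. Let $g:D\to[0,1]$ be an unknown Borel function which is convex beyond $r$. The task is to find $\hat x\in D$ with

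$$g(\hat x)\le\inf_{y\in D_\rho}\ \sup_{x\in\bar B(y,\rho)}g(x)+\frac1K.\tag{5.1}$$

Let $N=N(n,\rho/r,K)$ be the least number such that, for each $D$, some randomized algorithm evaluates $g$ at no more than $N$ adaptively chosen points of $D$ and achieves (5.1) with probability at least $2/3$ for every $g$. Only evaluations are counted.

**Theorem 5.1** *There is an absolute constant $C$ such that, for $r\le\rho\le r\sqrt n$ and $10^4n\le K\le e^{n/4}/5$,*

$$\frac13\exp\Big(10^{-4}\,\frac{nr^2}{\rho^2}\Big)-1\ \le\ N\ \le\ CK^7\exp\Big(36\,\frac{nr^2}{\rho^2}\Big).$$

The upper bound uses the median-of-means estimator of [13]. The lower bound hides a random direction, as in [11]. The point is to do so while keeping (1.1) exact.

*Proof* (a) *Upper bound.* Put

$$\sigma=\frac{\rho}{2\sqrt n},\qquad\delta=\frac1{20K^2},\qquad J=\lceil K\log(4K)\rceil.$$

Let $Y$ have the law of $\sigma Z$ conditioned on $\|\sigma Z\|\le\rho$. Let $g^0$ be the extension of $g$ by zero. Define

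$$G(x)=\mathbb E\,g(x+Y)\quad(x\in D_\rho),\qquad \tilde G(x)=\mathbb E\,g^0(x+\sigma Z).$$

By (1.3), $|G-\tilde G|\le e^{-n/2}\le\delta$ on $D_\rho$. The function $\tilde G$ is $\sigma^{-1}$-Lipschitz, because $\nabla\tilde G(x)=\sigma^{-1}\mathbb E[g^0(x+\sigma Z)Z]$. The function $G$ is continuous, and it is convex beyond $r$ as an average of translates of $g$. Let $y^*$ minimize $G$ on $D_\rho$, and put $v=G(y^*)$. Then $v$ does not exceed the infimum in (5.1).

Choose a $\delta\sigma$-net $\mathcal N\subset D_\rho$ with at most $(1+2Kr/(\delta\sigma))^n$ points, so that $\log|\mathcal N|=O(n\log K)$. Start at any $y_0\in\mathcal N$. For $j=0,\dots,J-1$, estimate $\tilde G$ at all points of $\mathcal N\cap\bar B(y_j,3r)$, and let $y_{j+1}$ be a point with the least estimate.

All estimates in one step use the same evaluations. Indeed, if $y_j+\sigma a\in\bar B(y_j,3r)$, then

$$g^0(y_j+\sigma Z)\,e^{a^TZ-\|a\|^2/2}$$

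has mean $\tilde G(y_j+\sigma a)$ and second moment at most

$$e^{\|a\|^2}\le Q:=\exp(36nr^2/\rho^2).$$

By Chebyshev's inequality, the average of $\lceil4Q/\delta^2\rceil$ independent copies has error at most $\delta$ with probability at least $3/4$. By Hoeffding's inequality, a median of $\ell$ such averages has error at most $\delta$ with probability at least $1-e^{-\ell/8}$. Take $\ell=\lceil8\log(6J|\mathcal N|)\rceil$, with fresh samples in each step. With probability at least $5/6$, all estimates then have error at most $\delta$. Assume that this event occurs.

If $\|y^*-y_j\|\le5r/2$, put $z=y^*$. Otherwise let $z$ be the point of $[y_j,y^*]$ at distance $5r/4$ from $y_j$. In the second case (1.1) applies to $G$ with $\lambda\ge1/K$. So in both cases

$$G(z)-v\le(1-1/K)(G(y_j)-v).$$

There is a point $z'\in\mathcal N$ with $\|z'-z\|\le\delta\sigma\le r/2$, and it lies in $\bar B(y_j,3r)$. Therefore

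$$G(y_{j+1})\le\tilde G(y_{j+1})+\delta\le\tilde G(z')+3\delta\le G(z)+5\delta.$$

Iterating, we find

$$G(y_J)-v\le e^{-J/K}+5K\delta\le\frac1{2K}.$$

Finally, evaluate $g$ at $\lceil8K\rceil$ independent copies of $y_J+Y$ and return the best one. By Markov's inequality,

$$\mathbb P\Big(g(y_J+Y)>v+\frac1K\Big)\le\frac{v+1/(2K)}{v+1/K}\le1-\frac1{4K}.$$

The total failure probability is thus at most $1/6+e^{-2}<1/3$. The number of evaluations is $O(nK^5Q\log^2K)=O(K^7Q)$.

(b) *Lower bound.* By scaling, assume $r=8$. Put $L=8\rho$, so that $64\le L\le64\sqrt n$. Let $D=\bar B(0,L^2/4)$, whose diameter is less than $Kr$. For a unit vector $u$, write $x=tu+w$ with $w\perp u$, and define

$$\psi(x)=\|w\|^2+|t|-2t-3,\qquad
h_1(x)=\begin{cases}\|x\|^2&\text{if }|t|\le1,\\ \psi(x)&\text{if }|t|>1.\end{cases}$$

The difference $\|x\|^2-\psi(x)=t^2-|t|+2t+3$ is always positive, and it is at most $5$ for $|t|\le1$. Hence

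$$\psi\le h_1\le\min\{\|\cdot\|^2,\psi+5\}.$$

We claim that $h_1$ is convex beyond $8$. Assume (1.2), and denote by $t_0,t_1,t_\lambda$ the $u$-coordinates of $x_0,x_1,x_\lambda$. If $|t_\lambda|>1$, then (1.1) follows from the convexity of $\psi$. If $|t_\lambda|\le1$, it suffices to show $J_\psi\ge5$. Let $\vartheta$ be the angle between $x_1-x_0$ and $u$. The Jensen gap of $\|w\|^2$ is at least $64\sin^2\vartheta$. If this number is less than $5$, then $8|\cos\vartheta|>7$. In that case $|t_i-t_\lambda|>7$, hence $|t_i|>6$ for $i=0,1$, and the Jensen gap of $|t|$ is at least $5$. This proves the claim.

Next, put

$$\mathcal C_u=\{a\mid |u^Ta|\le\|a\|/L\},\qquad h_2(x)=\sup\{2a^Tx-\|a\|^2\mid a\in\mathcal C_u,\ \|a\|\ge L\}.$$

The function $h_2$ is convex and satisfies $h_2(x)\le\|x\|^2$, with equality if $x\in\mathcal C_u$ and $\|x\|\ge L$. If $x\in\mathcal C_u$ and $\|x\|\le L$, then $|t|\le1$ and $h_1(x)=\|x\|^2$. Define

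$$g_u=\frac8{L^4}\Big(\max\Big\{h_1,h_2,-\frac{L^2}{16}\Big\}+\frac{L^2}{16}\Big),\qquad g_*(x)=\frac8{L^4}\Big(\|x\|^2+\frac{L^2}{16}\Big).$$

Both functions are convex beyond $8$ and map $D$ into $[0,1]$. Since $2L^2\le8192n<K$,

$$g_u=g_*\ge\frac1{2L^2}>\frac1K\quad\text{on }\mathcal C_u.\tag{5.2}$$

On the other hand, $g_u$ vanishes on the ball $\bar B(\frac{L^2}8u,\frac L8)\subset D$, whose radius is $\rho$. Indeed, on this ball $t\ge(L^2-L)/8>1$, and so

$$h_1(x)\le\frac{L^2}{64}-\frac{L^2-L}8\le-\frac{L^2}{16}.$$

Also $a^Tx\le L\|a\|/4$ for $a\in\mathcal C_u$, which gives $h_2(x)\le-L^2/2$. By (5.2), no point of $\mathcal C_u$ satisfies (5.1) for $g_u$.

Now let $u$ be uniformly distributed on the unit sphere. By the spherical cap estimate [1], a fixed point lies outside $\mathcal C_u$ with probability at most $2e^{-n/(2L^2)}$. Fix the random choices of an algorithm and run it on $g_*$. Its queries and its output form at most $N+1$ points, independent of $u$. If all of them lie in $\mathcal C_u$, then the run on $g_u$ is identical, and it fails. Averaging over $u$ and over the random choices, we obtain

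$$\frac23\le2(N+1)e^{-n/(2L^2)}.$$

Since $2L^2=8192\rho^2/r^2$, the lower bound follows. □

**Corollary 5.2** *Let $K=K(n)\ge10^4n$ be bounded by a polynomial in $n$, and let $r\le\rho(n)\le r\sqrt n$. Then $N$ is bounded by a polynomial for all large $n$ if and only if $\rho(n)\ge c\,r\sqrt{n/\log n}$ for some $c>0$ and all large $n$. If $\rho/r$ stays bounded, then $N$ grows exponentially in $n$.*

*Proof* Theorem 5.1 applies for all large $n$. It shows that $\log N=O(\log n)$ exactly when $nr^2/\rho^2=O(\log n)$, and that $\log N$ has order $n$ when $\rho/r$ is bounded. □

The algorithm in part (a) searches an exponentially large net, so it is efficient only in its number of evaluations. We do not know whether the factor $\sqrt{\log n}$ between Theorem 4.2 and Corollary 5.2 can be gained in polynomial time. The lower bound concerns the whole class of functions convex beyond $r$, and it makes no claim about the smaller class arising from $(\tilde P)$.

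Finally, outer $\Gamma$-convexity gives no such upper bound at any radius. Let $P$ be the union of the hyperplanes of a randomly shifted cubic grid with mesh $2r/\sqrt n$. The cells have diameter $2r$, so every nonnegative function vanishing on $P$ is outer $\Gamma$-convex for $\Gamma=\bar B(0,2r)$. Let $D=\bar B(0,3\rho)$, choose $y$ uniformly in $\bar B(0,2\rho)$, and let $g=0$ on $P\cup\bar B(y,\rho)$ and $g=1$ elsewhere. A fixed point is a zero of $g$ with probability at most $2^{-n}$. Comparing with a run on the constant function $1$, as in part (b), we see that finding a value below $1$ with probability $2/3$ takes at least $\frac23\,2^n-1$ evaluations, however large $\rho/r$ is.
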